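# When Variational Gaussian Dropout is Bayesian after All

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Gaussian dropout sparsifies neural networks by optimising an evidence lower bound under the log-uniform prior. Hron, Matthews and Ghahramani [8] showed that the posterior is improper, and concluded that Bayesian and minimum description length arguments cannot account for the results. We show that the permutation symmetry of hidden units can restore both arguments. There is a proper prior, the same for all widths and datasets, whose log evidence is at least the variational dropout objective minus a term polylogarithmic in the sample size and the magnitude of the weights. This holds for deep fully connected networks with one dropout rate per unit. With one rate per weight, it holds when wide layers alternate with layers of bounded dimension. We deduce oracle inequalities for both the risk and the number of retained weights. In particular, the untempered objective on one arbitrarily wide hidden layer adaptively attains minimax rates up to logarithms. For that model we also locate where the Bayesian interpretation ends: the threshold is input dimension $\log n$, up to $\log\log n$ factors.

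## 1 Introduction

Variational dropout [11, 14] fits independent Gaussians $q(w)=\mathcal N(\mu_w,\sigma_w^2)$ under the prior $p(w)\propto1/|w|$. Write $a_w=|\mu_w|/\sigma_w$, so that the dropout rate is $\alpha_w=a_w^{-2}$. Up to an arbitrary constant, the pseudo KL divergence from the prior is $\kappa(a_w)$, where for $\varepsilon\sim\mathcal N(0,1)$,

$$\kappa(a):=\mathbb E\log|a+\varepsilon|-\mathbb E\log|\varepsilon|,\qquad \tfrac12\log(1+a^2)\le\kappa(a)\le\tfrac12\log(1+a^2)+0.64.\tag{1}$$

As in [14], the constant is chosen so that $\kappa(0)=0$. A removed weight has $\mu_w=\sigma_w=0$ and is assigned $a_w=0$. For a network $f$ and $n$ observations, the objective is

$$\mathcal L(q)=\mathbb E_q[\log p(Y\mid X,f)]-K(q),\qquad K(q)=\sum_w\kappa(a_w)+K_G(q),$$

where $K_G$ is the ordinary KL term of any variables with a proper Gaussian prior.

Hron et al. [8] proved that the posterior is generally improper, so $\mathcal L$ is not an evidence lower bound (ELBO) for the stated model. They left open why the method sparsifies, whether it overfits, and whether a proper prior could explain it. Truncating the prior brings other pathologies [9]. Later work substitutes a Student-t prior with vanishing degrees of freedom [15], or fits a Gaussian prior variance to each weight [10]. The first repair lowers $\mathcal L$ by a large constant for every weight, and the second does not pay for the fitted variances. These can hold real information, since layers with zero means can classify well [15]. Paying for them one at a time makes any guarantee vacuous in an overparametrised network.

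In Section 2, we show that the scales of $N$ exchangeable units can be paid for together at a price polylogarithmic in $N$, and that the order of this price is optimal. In Section 3, we remove the dependence on width and bound $\mathcal L$ by the ELBO of a proper model. In Section 4, we derive guarantees on sparsity and risk, and show that per-weight dropout does overfit once the input dimension slightly exceeds $\log n$. We use only the inequalities in (1) and $\kappa(0)=0$, so the results also cover the empirical Bayes objective of [10].

## 2 A proper prior from permutation symmetry

Suppose the log-uniform variables form an array $z\in\mathbb R^{N\times k}$, with one row for each of $N$ units. Let the remaining variables $\omega$ have a proper prior $p(\omega)$. Permutations of the units act on the rows of $z$ and on $\omega$, and we assume that they preserve $p(\omega)$ and the likelihood.

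For $q=q(z)q(\omega)$, let $\bar q$ be the law of a uniformly permuted draw from $q$. Then $q$ and $\bar q$ have the same expected log likelihood. We call $s_w:=(\mu_w^2+\sigma_w^2)^{1/2}$ the *scale* of $w$. Throughout, $C$ is an absolute constant whose value may change, and $\log_+=\max(\log,0)$.

**Theorem 1.** *For all $N,k$ and $R\ge1$, there is a probability distribution $P_{N,k,R}$ on $\mathbb R^{N\times k}$ such that every $q$ with scales in $[e^{-R},e^R]$ satisfies*

$$\mathrm{KL}\big(\bar q\,\|\,P_{N,k,R}\times p(\omega)\big)\le\sum_w\log_+\frac{a_w}{e}+\mathrm{KL}\big(q(\omega)\,\|\,p(\omega)\big)+(CR)^k\log^{k+1}(N+2).\tag{2}$$

The proofs are collected in Appendix A. By (1), the sum in (2) is at most $\sum_w\kappa(a_w)$. Hence $\mathcal L(q)$ exceeds a true ELBO by at most the last term of (2). With one scale per unit, that term is $O(R\log^2N)$, whereas encoding the scales separately costs order $N\log R$. Weights with $a_w\le e$ contribute nothing to the sum, and every other weight is overcharged by at least one nat. This slack will matter in Section 4.

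**Remark 1.** *For Gaussian dropout at a fixed rate $\alpha\ge e^{-2}$, the sum in (2) vanishes. The KL term is then independent of the means up to a polylogarithmic error, although the prior is proper. Exact independence was the requirement that led [11] to an improper prior.*

The last term of (2) cannot be improved.

**Proposition 1.** *Fix $k$, and let $N$ be large and $1\le R\le N^{1/(32k)}$. For every probability distribution $P$ on $\mathbb R^{N\times k}$, some $q$ with zero means and scales in $[1,e^R]$ has $\mathrm{KL}(\bar q\|P)\ge c_kR^k\log^{k+1}N$, where $c_k>0$.*

It is known that symmetrising a variational posterior can improve its ELBO [12]. The closest results to Theorem 1 are capacity bounds for noisy permutation channels, on finite alphabets [19] and for families that include Gaussian ones [7, Corollary 1.4]. Those bounds control an average. Because $a_w$ is unrestricted here, we need one distribution that dominates a whole family pointwise, as in de Finetti reductions [5]. We construct it by writing Gaussians as mixtures of countably many fixed densities, and then counting histograms as in universal coding of envelope classes [2].

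## 3 Variational dropout as a bound on a proper evidence

Consider networks on $[-1,1]^d$ with $L\ge1$ hidden layers,

$$h_0=x,\qquad h_{l+1}=\phi\big(V_l(1,h_l)\big)\quad(0\le l<L),\qquad f(x)=V_L(1,h_L),$$

where $\phi$ is 1-Lipschitz and $\phi(0)=0$. We study two models. In both, layers called *wide* may have any width, and the other widths are fixed.

- **Per-unit dropout** [13]. All hidden layers are wide, and $V_l=W_l\,\mathrm{diag}(z_l)$. The entries of $z_l$ have log-uniform priors, and those of $W_l$ have $\mathcal N(0,1)$ priors.
- **Per-weight dropout** [11, 14]. All entries of $V_l$ have log-uniform priors. Here $L$ is odd, layers $1,3,\dots,L$ are wide, and all other layers have width at most $d$. The case $L=1$ is the usual network with one hidden layer.

Under $q$, all variables are independent Gaussians. For $M\ge2$, we say that $q$ has *size at most $M$* if the scales of the log-uniform variables sum to at most $M$ and every entry of the $W_l$ has scale at most $M$. Scales may be arbitrarily small or zero.

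**Theorem 2.** *In either model there is a probability distribution $P$ over network functions, independent of the data and of the widths of the wide layers, with the following property. Let $q$ have size at most $M$, let $\delta\in(0,1/2]$, and put $\Lambda=\log(dM^L/\delta)$. Then $f\sim q$ can be coupled to a random network $f'$ with $\mathbb E(f_i(x)-f_i'(x))^2\le\delta^2$ for all $x$ and $i$, whose law $Q$ satisfies*

$$\mathrm{KL}(Q\|P)\le K(q)-\frac1{C\Lambda}\sum_w\kappa(a_w)+\Delta,\qquad
\Delta=\begin{cases}C(L\Lambda^3+d\Lambda)&\text{per unit,}\\ (C(\Lambda+d))^{4d+4}&\text{per weight.}\end{cases}\tag{3}$$

From now on we set $\delta=1/(4nM^{2L+2})$, so that $\Lambda\le C\log(dnM^L)$. Let $Z_P(Y)=\mathbb E_P[p(Y\mid X,f)]$ be the evidence.

**Corollary 1.** *Take the softmax likelihood with at most $M$ classes, or the unit variance Gaussian likelihood with targets in $[-M,M]$. Every $q$ of size at most $M$ satisfies*

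$$\mathcal L(q)-\Delta-1\;\le\;\mathbb E_Q[\log p(Y\mid X,f)]-\mathrm{KL}(Q\|P)\;=\;\log Z_P(Y)-\mathrm{KL}\big(Q\,\|\,P(\cdot\mid X,Y)\big).\tag{4}$$

Maximising $\mathcal L$ therefore minimises an upper bound on the divergence from a proper posterior. This is the sense in which we call the method Bayesian. The inequality is one-sided, and does not say that the fitted uncertainties are calibrated.

For classification, (4) gives $\sum_Y\exp(\sup_q\mathcal L(q))\le e^{\Delta+1}$. By Kraft's inequality, the optimised value of $-\mathcal L$ plus $\Delta+1$ is a valid description length for the labels.

The restriction on the per-weight architecture reflects a limit of symmetry. Give an $N\times N$ matrix zero means and independent uniform scales in $\{1,2\}$. A draw carries order $N^2$ nats about the scales, and shuffling its rows and columns removes at most $2\log N!$ of them. Theorem 1 thus has no analogue for per-weight scales between two wide layers.

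## 4 Sparsity, risk and overfitting

Let $y_t=f_0(x_t)+\xi_t$ for $t=1,\dots,n$, with $|f_0|\le1$. The inputs are independent and may be deterministic. The $\xi_t$ are standard Gaussians, independent of each other and of the inputs. Write $\nu$ for the average of the laws of the $x_t$, and define

$$\mathcal R(q)=\mathbb E_q\int\min\{(f-f_0)^2,1\}\,d\nu .$$

Predictions clipped to $[-1,1]$ have squared error at most $4\mathcal R(q)$.

Let $\hat q$ maximise $\mathbb E_q[\log p(Y\mid X,f)]-\lambda K(q)$, to within one nat, over all $q$ of size at most $M$. The published objective has $\lambda=1$. The pruning rule of [14] retains $w$ when $\log\alpha_w\le3$, so by (1) it retains at most $42K(\hat q)$ log-uniform variables.

We compare $\hat q$ with any subnetwork $g$ that has $S\le M/2$ weights, each of magnitude at most $M/(2S)$. In the per-weight model $g$ may have any sparsity pattern. In the per-unit model it is fully connected on the units it uses. Put

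$$B=n\|g-f_0\|_{L^2(\nu)}^2+S\Lambda+\Delta .$$

**Theorem 3.** *At all widths and for every such $g$,*

$$\mathbb E\big[n\mathcal R(\hat q)+K(\hat q)\big]\le\begin{cases}C\Lambda B&\text{per weight, }\lambda=1,\\ CB/(\lambda-1)&\text{per unit, }1<\lambda\le2.\end{cases}\tag{5}$$

*For deterministic inputs, (5) also holds without the truncation in $\mathcal R$. In the per-unit model with $\lambda=1$, $\mathbb E\mathcal R(\hat q)\le C\sqrt{B/n}$.*

Whenever a small network describes the data well, the maximiser in (5) therefore predicts nearly as well and retains nearly as few variables, however many it was given.

For a concrete rate we use [20, Corollary 2.4]. It states that if $f_0$ has $\beta$-Hölder norm at most one on the Euclidean unit ball and $\beta<(d+3)/2$, then $f_0$ is within $O(m^{-\beta/d})$ in supremum norm of a sum of $m$ ReLU units. These units have incoming weight vectors of unit length, and outgoing weights of total magnitude at most $m^{(d+3-2\beta)/(2d)}$.

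**Corollary 2.** *Fix $d$ and $0<\beta<(d+3)/2$. Let $f_0$ be as above, with inputs in the unit ball. Use per-weight dropout with $\lambda=1$, $M=n^4$, and one ReLU layer of any width at least $n$. Then*

$$\mathbb E\mathcal R(\hat q)=O\big(n^{-\frac{2\beta}{2\beta+d}}\log^2n\big),\qquad \mathbb E\,\#\{\text{retained weights}\}=O\big(n^{\frac d{2\beta+d}}\log^2n\big).$$

This is the minimax rate [18] up to logarithms, attained without knowing $\beta$. Earlier rates for variational neural networks use proper priors, together with either a tempered likelihood [3, 4] or discrete model selection variables [1, 16]. With a Gaussian prior and an odd activation, mean-field inference instead ignores the data as the width grows [6].

Counting retained weights does not show that the others can be deleted. With one hidden layer, a randomised rule deletes units safely.

**Remark 2.** *In the per-weight model with $L=1$, keep each hidden unit independently with probability $1/(1+\alpha)$, where $\alpha$ is the rate of its outgoing weight, and set that weight to $(1+\alpha)\mu$. The expected squared error does not increase at any input, and the expected number of remaining units is at most $2K(q)$.*

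The per-weight value of $\Delta$ grows exponentially in $d$. For $L=1$ and $M=n^4$, we still have $\Lambda\Delta=o(n)$ when $d\le\log n/(5\log\log n)$. In that range (4) has error $o(n)$ on every design, and the risk on pure noise tends to zero. Slightly above it, both conclusions fail, as the warning in [8] anticipated.

**Proposition 2.** *There is an absolute constant $A$ with the following property. Use per-weight dropout with $\lambda=1$, $M\ge n^2$, and one ReLU layer of width at least $n$. If $d\ge A\log n\log\log n$, there are deterministic inputs such that, for $f_0=0$ and any sequence of proper priors $P_n$, with probability tending to one,*

$$\mathcal L(\hat q)\ge\log Z_{P_n}(Y)+\frac nA\qquad\text{and}\qquad\frac1n\sum_t\mathbb E_{\hat q}f(x_t)^2\ge\frac1A .$$

## 5 Conclusion

An improper posterior does not by itself rule out a Bayesian or description length account of variational dropout. When each wide unit owns a bounded number of free scales, symmetry pays for all of them at polylogarithmic cost. The objective then bounds a proper evidence, and its maximisers satisfy guarantees on risk and sparsity at every width. For per-weight dropout on one hidden layer, this account fails once the dimension passes roughly $\log n$. Our guarantees concern approximate global maximisers. They do not cover the local optima reached in training, or per-weight dropout between two wide layers.

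## References

[1] J. Bai, Q. Song, and G. Cheng. Efficient Variational Inference for Sparse Deep Learning with Theoretical Guarantee. *NeurIPS*, 2020.

[2] S. Boucheron, A. Garivier, and E. Gassiat. Coding on Countably Infinite Alphabets. *IEEE Transactions on Information Theory*, 2009.

[3] I. Castillo and P. Egels. Posterior and Variational Inference for Deep Neural Networks with Heavy-Tailed Weights. *arXiv:2406.03369*, 2024.

[4] B.-E. Chérief-Abdellatif. Convergence Rates of Variational Inference in Sparse Deep Learning. *ICML*, 2020.

[5] M. Christandl, R. König, and R. Renner. Postselection Technique for Quantum Channels with Applications to Quantum Cryptography. *Physical Review Letters*, 2009.

[6] B. Coker, W. P. Bruinsma, D. R. Burt, W. Pan, and F. Doshi-Velez. Wide Mean-Field Bayesian Neural Networks Ignore the Data. *AISTATS*, 2022.

[7] Y. Han and J. Niles-Weed. Approximate Independence of Permutation Mixtures. *arXiv:2408.09341*, 2024.

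[8] J. Hron, A. G. de G. Matthews, and Z. Ghahramani. Variational Gaussian Dropout is not Bayesian. *arXiv:1711.02989*, 2017.

[9] J. Hron, A. G. de G. Matthews, and Z. Ghahramani. Variational Bayesian Dropout: Pitfalls and Fixes. *ICML*, 2018.

[10] V. Kharitonov, D. Molchanov, and D. Vetrov. Variational Dropout via Empirical Bayes. *arXiv:1811.00596*, 2018.

[11] D. P. Kingma, T. Salimans, and M. Welling. Variational Dropout and the Local Reparameterization Trick. *NIPS*, 2015.

[12] R. Kurle, R. Herbrich, T. Januschowski, Y. Wang, and J. Gasthaus. On the Detrimental Effect of Invariances in the Likelihood for Variational Inference. *NeurIPS*, 2022.

[13] C. Louizos, K. Ullrich, and M. Welling. Bayesian Compression for Deep Learning. *NIPS*, 2017.

[14] D. Molchanov, A. Ashukha, and D. Vetrov. Variational Dropout Sparsifies Deep Neural Networks. *ICML*, 2017.

[15] K. Neklyudov, D. Molchanov, A. Ashukha, and D. Vetrov. Variance Networks: When Expectation Does Not Meet Your Expectations. *ICLR*, 2019.

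[16] I. Ohn and L. Lin. Adaptive Variational Bayes: Optimality, Computation and Applications. *The Annals of Statistics*, 2024.

[17] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

[18] C. J. Stone. Optimal Global Rates of Convergence for Nonparametric Regression. *The Annals of Statistics*, 1982.

[19] J. Tang and Y. Polyanskiy. Capacity of Noisy Permutation Channels. *IEEE Transactions on Information Theory*, 2023.

[20] Y. Yang and D.-X. Zhou. Optimal Rates of Approximation by Shallow ReLU$^k$ Neural Networks and Applications to Nonparametric Regression. *arXiv:2304.01561*, 2023.

[21] T. Zhang. From ε-Entropy to KL-Entropy: Analysis of Minimum Information Complexity Density Estimation. *The Annals of Statistics*, 2006.

## A Proofs

*For a random variable $U$, we write $\|U\|=(\mathbb EU^2)^{1/2}$.* We repeatedly use the fact that $\rho\le e^cP$ as measures implies $\mathrm{KL}(Q\|P)\le\mathrm{KL}(Q\|\rho)+c$.

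*Proof of (1).* The upper bound follows from Jensen's inequality and $-\mathbb E\log|\varepsilon|=0.635\ldots$.

For the lower bound, put $u=a^2/2$. By [8, Remark 1], $d\kappa/du=D_+(\sqrt u)/\sqrt u$, where the Dawson integral satisfies $D_+'=1-2xD_+$ and $D_+(0)=0$. The function $e^{x^2}\big(D_+(x)-x/(1+2x^2)\big)$ vanishes at zero and has derivative $4x^2e^{x^2}/(1+2x^2)^2\ge0$. Hence $d\kappa/du\ge1/(1+2u)$, and integrating gives the claim. □

**Lemma 1.** *There is a probability distribution $P_{N,k,R}$ on $\mathbb R^{N\times k}$ such that*

$$\bar\rho\le\exp\big((CR)^k\log^{k+1}(N+2)\big)\,P_{N,k,R}$$

*for every $\rho=\bigotimes_w\mathcal N(\mu_w,\gamma_w)$ with $|\mu_w|\le e\sqrt{\gamma_w}$ and $e^{-2R}/9\le\gamma_w\le e^{2R}$.*

*Proof.* We may assume $N\ge1$. We first decompose a single Gaussian with $\gamma\in[1/2,1]$. Put $\theta=1/\gamma\in[1,2]$ and $v=\mu/\gamma$, so that $|v|\le e\sqrt2<4$. On $\{\pm w>0\}$ its density is

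$$Z^{-1}e^{-w^2-4|w|}G_\pm(|w|),\qquad G_\pm(t)=\exp\big((1-\theta/2)t^2+(4\pm v)t\big),$$

with $Z\ge1$. The power series of $G_\pm$ have non-negative coefficients. The Gaussian is therefore a mixture, with some weights $c_{\pm,r}$, of the fixed densities

$$\psi_{\pm,r}(w)\propto|w|^re^{-w^2-4|w|}\mathbf 1\{\pm w>0\},\qquad r=0,1,\dots$$

These weights satisfy

$$\sum_{\pm,r}c_{\pm,r}(6/5)^r=Z^{-1}\sum_\pm\int_0^\infty e^{-t^2-4t}G_\pm(6t/5)\,dt\le2\int_0^\infty e^{-0.28t^2+5.6t}\,dt=:C_0 .$$

Thus $c_{\pm,r}\le C_0(5/6)^r$. The permitted variances are covered by $J\le CR$ intervals $[2^{j-1},2^j]$, and rescaling gives the same decomposition on each.

We can now sample $\rho$ by drawing an independent *label* for each row, and then drawing the row from a density determined by its label. A label $\ell$ lists an interval, a sign and an exponent $r_i$ for each of the $k$ coordinates. Whatever $\rho$ is, a row receives label $\ell$ with probability at most $b_\ell:=\prod_{i\le k}C_0(5/6)^{r_i}$.

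Let $m=\lceil\log_{6/5}N\rceil$, and call a label *rare* if some $r_i>m$. There are $H=(2J(m+1))^k$ other labels, and

$$N\sum_{\ell\text{ rare}}b_\ell\le Nk(12JC_0)^k(5/6)^m\le(CR)^k .$$

Let $\mathbf n=(n_\ell)$ be the histogram of the $N$ labels. A union bound over the positions of the rare labels gives

$$\Pr\nolimits_\rho(\mathbf n)\le F(\mathbf n):=\prod_{\ell\text{ rare}}\frac{(Nb_\ell)^{n_\ell}}{n_\ell!}.$$

Summing over histograms with total $N$,

$$\Sigma:=\sum_{\mathbf n}F(\mathbf n)\le(N+1)^H\exp\Big(N\sum_{\ell\text{ rare}}b_\ell\Big).$$

Let $U_{\mathbf n}$ be the law obtained by arranging the labels of $\mathbf n$ in uniformly random order and then drawing the rows. It does not depend on $\rho$, and $\bar\rho=\sum_{\mathbf n}\Pr_\rho(\mathbf n)U_{\mathbf n}$. Define $P_{N,k,R}=\Sigma^{-1}\sum_{\mathbf n}F(\mathbf n)U_{\mathbf n}$. Then $\bar\rho\le\Sigma P_{N,k,R}$, and $\log\Sigma\le(CR)^k\log^{k+1}(N+2)$. □

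*Proof of Theorem 1.* Take $\rho=\bigotimes_w\mathcal N(\mu_w,\gamma_w)$ with $\gamma_w=\max(\sigma_w^2,\mu_w^2/e^2)$. Since $s_w^2/9\le\gamma_w\le s_w^2$, Lemma 1 applies. Moreover,

$$\mathrm{KL}\big(q(w)\,\|\,\mathcal N(\mu_w,\gamma_w)\big)=\tfrac12\Big(\log\frac{\gamma_w}{\sigma_w^2}+\frac{\sigma_w^2}{\gamma_w}-1\Big)\le\log_+\frac{a_w}e.\tag{6}$$

The symmetrisation of $\rho\times p(\omega)$ is $\bar\rho\times p(\omega)$. Data processing therefore gives $\mathrm{KL}(\bar q\|\bar\rho\times p(\omega))\le\mathrm{KL}(q\|\rho\times p(\omega))$. Combining this with (6) and Lemma 1 proves (2). □

*Proof of Proposition 1.* Let $m=\lfloor R\log N/(40k)\rfloor$ and $I=\{1,\dots,m\}^k$. For large $N$, $1\le|I|\le N^{1/16}$. Let $\Theta$ be the set of vectors in $[0,1/|I|]^I$ whose entries are multiples of $N^{-1/8}$. Then $|\Theta|\ge N^{|I|/16}$.

Draw $\theta$ uniformly from $\Theta$. Then draw $t_1,\dots,t_N\in[0,R]^k$ independently from the density

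$$R^{-k}\Big(1+\sum_{r\in I}\theta_r\cos(2\pi r\cdot t/R)\Big).$$

Let $q_t$ have zero means and scales $e^{t_{ji}}$, and draw $z\sim q_t$. With logarithms taken coordinatewise,

$$\mathbb E\big[e^{2\pi\mathrm i\,r\cdot\log|z_j|/R}\mid\theta\big]=\frac{\theta_r}2\prod_{i\le k}\chi(2\pi r_i/R),\qquad\chi(u):=\mathbb E|\varepsilon|^{\mathrm iu}=\frac{2^{\mathrm iu/2}}{\sqrt\pi}\,\Gamma\Big(\frac{1+\mathrm iu}2\Big).$$

Since $|\chi(u)|^2=1/\cosh(\pi u/2)$, the product has modulus at least $e^{-\pi^2km/(2R)}\ge N^{-1/8}$. Distinct values of $\theta_r$ thus give expectations at least $N^{-1/4}/2$ apart. By Chebyshev's inequality, averaging over $j$ recovers all of $\theta$ with error probability at most $16|I|N^{-1/2}\le1/2$.

The law of $z$ given $\theta$ is exchangeable, so it is a mixture of the $\bar q_t$. Convexity and Fano's inequality give

$$\sup_t\mathrm{KL}(\bar q_t\|P)\ge\mathbb E\,\mathrm{KL}(\mathrm{law}(z\mid\theta)\|P)\ge\mathrm I(\theta;z)\ge\frac{|I|}{32}\log N-\log2 .\qquad\square$$

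**Lemma 2.** *Let the pairs of random matrices $(V_l,D_l)$, $0\le l\le L$, be independent across $l$. Suppose that in every row of every layer, $\sum_j\|V_{ij}\|\le M^2$, $\sum_j\|D_{ij}\|^2\le\zeta^2\le1$, and $\mathbb ED_{ij}D_{ij'}=0$ for $j\ne j'$. Then the networks $f$ and $f'$ with weights $V$ and $V+D$ satisfy $\|f_i(x)-f'_i(x)\|\le\zeta M^{4L}$.*

*Proof.* By induction, each coordinate of $(1,h_l)$ has norm at most $M^{2l}$. Put $\epsilon_l=\max_j\|h'_{l,j}-h_{l,j}\|$, and let $\epsilon_{L+1}$ be the corresponding output error. The pre-activations of the next layer differ by $V_l(0,h_l'-h_l)+D_l(1,h'_l)$. Independence across layers and orthogonality within rows give

$$\epsilon_{l+1}\le M^2\epsilon_l+\zeta(M^{2l}+\epsilon_l).$$

Hence $\epsilon_l+M^{2l}\le(M^2+\zeta)^l$, and $\epsilon_{L+1}\le(L+1)\zeta(2M^2)^L\le\zeta M^{4L}$. □

*Proof of Theorem 2.* **The prior.** Each wide layer has an array of log-uniform variables with one row per unit. In the per-unit model, the row is the unit's entry of $z_l$, so $k=1$. In the per-weight model, it consists of the unit's bias and its incoming and outgoing weights, so $k\le2d+1$. Different arrays are disjoint. At most $d+L+1$ log-uniform variables are left over in the first model, and at most $Ld$ in the second.

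To sample $P$, draw an integer $R\ge1$ with probability $1/(R(R+1))$. For each wide layer, draw a width $n_l\ge0$ with probability $1/((n_l+1)(n_l+2))$, and draw its array from $P_{n_l,k,R}$. Draw each leftover variable from $P_{1,1,R}$, and any entries of the $W_l$ from $\mathcal N(0,1)$. Let $P$ be the law of the resulting function.

**The coupling.** We use Maurey's sampling argument [17]. It suits the log-uniform prior because rescaling a variable leaves $a_w$ unchanged. Set

$$\zeta=\frac\delta{M^{4L}},\qquad T=\frac{2M^3}{\zeta^2},\qquad\tau^2=\frac{\zeta^2}{2M^2(TM+d+1)} .$$

The *outgoing variables* of a wide unit $j$ are its entry of $z_l$ or its outgoing weights, according to the model. Let $t_j$ be the sum of their scales. Keep the unit independently with probability $\pi_j=\min(1,Tt_j)$, and if it is kept, divide its outgoing variables by $\pi_j$. Then add independent $\mathcal N(0,\tau^2)$ noise to every surviving log-uniform variable. This defines $f'$.

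Represent a deletion by setting the unit's outgoing variables to zero. We may then treat its incoming weights as if it had survived, since they no longer affect $f'$. The new weights are $V+D$, with the pairs $(V_l,D_l)$ independent across layers. Given the original variables, the entries in a row of $D$ are independent and centred.

For a wide unit with $t_j>0$, we have $\|V_{ij}\|\le Mt_j$ and $1/\pi_j-1\le1/(Tt_j)$. Units with $t_j=0$ contribute nothing. Also $\sum_j\pi_j\le TM$. It follows that

$$\sum_j\|D_{ij}\|^2\le M^3/T+\tau^2M^2(TM+d+1)=\zeta^2 .$$

The size bound gives $\sum_j\|V_{ij}\|\le M^2$, so Lemma 2 yields $\|f_i(x)-f_i'(x)\|\le\delta$.

**The divergence.** Condition on the set of kept units. Let $n_l$ be their numbers and $Q'$ the conditional law of $f'$. The surviving variables are independent Gaussians. Because $t_j/\pi_j=\max(t_j,1/T)\le M$, the log-uniform ones have scales in $[\tau,M+1]$.

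Put $R=\lceil\log((M+1)/\tau)\rceil\le C\Lambda$. The new ratios satisfy $a_w'\le\min(a_w,e^R)$, so by (1),

$$\log_+(a'_w/e)\le(1-1/R)\log_+a_w'\le(1-1/R)\,\kappa(a_w).$$

Form a reference law using the Gaussians of (6) for the surviving log-uniform variables, and standard Gaussians for the $W_l$. Symmetrising any of its arrays leaves the induced law of the function unchanged. Lemma 1 and data processing therefore give

$$\mathrm{KL}(Q'\|P)\le K(q)-\frac1R\sum_w\kappa(a_w)+\sum_{l\text{ wide}}(CR)^k\log^{k+1}(n_l+2)+CR\,(1+\#\{\text{leftover variables}\}).$$

Here the costs of selecting $R$ and the $n_l$ have been absorbed into the last two terms.

Finally, average over the kept units, using convexity of the divergence. The function $\log^{k+1}x$ is concave for $x\ge e^k$, and $\mathbb En_l\le TM$. Hence

$$\mathbb E\log^{k+1}(n_l+2)\le\log^{k+1}(TM+e^k)\le(C\Lambda+k)^{k+1}.$$

Substituting $k=1$ or $k\le2d+1$, and using $L\le2\Lambda$, gives (3). □

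*Proof of Corollary 1.* The softmax log likelihood is 1-Lipschitz in each logit, so passing from $q$ to $Q$ changes its expectation by at most $nM\delta\le1$. For the Gaussian likelihood, $\|f(x)\|\le M^{2L+2}$, so the change is at most

$$\sum_t\delta\big(|y_t|+M^{2L+2}+\delta\big).\tag{7}$$

This is also at most one. Now apply (3). The equality in (4) is Bayes' rule. □

*Proof of Theorem 3.* Define

$$\ell(f)=\sum_t\Big[\tfrac12(f-f_0)^2(x_t)-\xi_t(f-f_0)(x_t)\Big].$$

Then $\hat q$ minimises $\mathbb E_q\ell+\lambda K(q)$ to within one.

**A competitor.** Put $b=M/(2S)\ge1$ and $\tau=\delta/M^{4L+1}$. In the per-weight model, let $q^*$ add $\mathcal N(0,\tau^2)$ noise to the $S$ weights $g_{ij}$ of $g$, and remove all other weights. In the per-unit model, take $z_j\sim\mathcal N(b,\tau^2)$ and $W_{ij}\sim\mathcal N(g_{ij}/b,\tau^2)$ within $g$. Set the other $z_j$ to zero, and leave the other $W_{ij}$ at their prior.

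In both cases $q^*$ has size at most $M$, and $K(q^*)\le CS\Lambda$. Within $g$, the perturbations in a row are independent and centred, with total variance at most $3Sb^2\tau^2\le M^2\tau^2$. Lemma 2 shows that $\|f(x)-g(x)\|\le\delta$ under $q^*$. Consequently,

$$\mathbb E\big[\mathbb E_{\hat q}\ell+\lambda K(\hat q)\big]\le\frac n2\,\mathbb E_{q^*}\|f-f_0\|^2_{L^2(\nu)}+\lambda K(q^*)+1\le CB.\tag{8}$$

**Change of measure.** Let $\hat Q$ be the law that Theorem 2 assigns to $\hat q$. By (7), $\mathbb E|\mathbb E_{\hat Q}\ell-\mathbb E_{\hat q}\ell|\le1$. The coupling also gives $|\mathcal R(\hat Q)-\mathcal R(\hat q)|\le1/n$, with or without truncation.

We follow the method of [21]. If a function $\Psi(f)$ of the data satisfies $\mathbb Ee^{\Psi(f)}\le1$ for each fixed $f$, then the Donsker–Varadhan and Jensen inequalities give

$$\mathbb E\big[\mathbb E_{\hat Q}\Psi-\mathrm{KL}(\hat Q\|P)\big]\le\mathbb E\log\mathbb E_Pe^\Psi\le0.\tag{9}$$

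For $c\in(0,1]$ and $u\ge0$, we have $e^{-cu}\le1-\frac c2\min(u,1)$. By independence of the inputs,

$$\mathbb E\exp\Big(-c\sum_t(f-f_0)^2(x_t)\Big)\le e^{-cn\mathcal R(f)/2}.\tag{10}$$

For deterministic inputs, (10) plainly holds without truncation.

**Proof of (5).** By (3), $\mathrm{KL}(\hat Q\|P)\le(1-\eta)\lambda K(\hat q)+\Delta$ for some $\eta\in(0,1/2]$. We can take $\eta=1/(C\Lambda)$ in the per-weight case and $\eta=1-1/\lambda$ in the per-unit case.

Put $\gamma=1-\eta/2$. Integrating $e^{-\gamma\ell(f)}$ over the noise and the inputs gives the left side of (10) with $c=\gamma(1-\gamma)/2\ge\eta/8$. Thus (9) applies to $\Psi=\eta n\mathcal R/16-\gamma\ell$. Passing from $\hat Q$ to $\hat q$ and rearranging,

$$\mathbb E\Big[\frac{\eta n}{16}\mathcal R(\hat q)+\frac{\eta\lambda}2K(\hat q)\Big]\le\gamma\,\mathbb E\big[\mathbb E_{\hat q}\ell+\lambda K(\hat q)\big]+\Delta+2 .$$

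The right side is at most $CB$ by (8), which proves (5).

**The per-unit model with $\lambda=1$.** Since $\mathcal R\le1$, we may assume $v:=\sqrt{B/n}\le1$. A Gaussian integral gives

$$(1+v)^{n/2}\,\mathbb E_\xi\, e^{-\ell(f)-v|\xi|^2/2}=\exp\Big(-\frac v{2(1+v)}\sum_t(f-f_0)^2(x_t)\Big).$$

By (10), inequality (9) applies to

$$\Psi=\frac{vn}8\mathcal R-\ell-\frac v2|\xi|^2+\frac n2\log(1+v).$$

Using (3), (8) and $v-\log(1+v)\le v^2/2$, we obtain $vn\,\mathbb E\mathcal R(\hat q)/8\le CB+nv^2/4$. Hence $\mathbb E\mathcal R(\hat q)\le Cv$. □

*Proof of Corollary 2.* Take $g$ from the quoted result with $m=\lceil n^{d/(2\beta+d)}\rceil\le n$. It has $S=(d+2)m$ weights, each of magnitude at most $m^2$, and $m^2\le M/(2S)$ for large $n$. Thus $B=O(n^{d/(2\beta+d)}\log n)$, and (5) gives both claims. □

*Proof of Remark 2.* The outgoing weights are independent of each other and of the hidden layer. The rule preserves their means. It also preserves their variances, except when $\mu=0$, in which case the variance becomes zero. The expected squared error therefore cannot increase. A unit is kept with probability $a^2/(1+a^2)\le\log(1+a^2)\le2\kappa(a)$. □

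*Proof of Proposition 2.* Let $r=\lceil\log_2n\rceil$ and $m=\lceil A_0\log n\log\log n\rceil$, with $A_0$ chosen below. Split the observations into $\lceil n/m\rceil$ groups of size at most $m$, and give the groups distinct codes $c\in\{\pm1\}^r$. The $i$th input of group $c$ is $(c,e_i,0)$, where $e_i\in\mathbb R^m$ is a coordinate vector. This requires only $d\ge r+m$.

We build $q$ with one hidden unit per group. Its first $r$ weights have mean $c\log n$, its bias has mean $-r\log n$, and its outgoing weight has mean one. These $r+2$ variables have standard deviation $1/\log n$. If observation $t$ is the $i$th of the group, the unit's weight $v_t$ on coordinate $r+i$ is $\mathcal N(y_t,1)$ when $y_t\in[3,4]$, and zero otherwise. All other weights are removed. For large $n$, the size of $q$ is at most $n^2$.

At $x_t$, the unit of its own group has pre-activation $v_t+\mathcal N(0,(r+1)/\log^2n)$. Every other unit has a Gaussian pre-activation with mean at most $4-2\log n$ and variance at most 2, so its output has norm at most $n^{-2}$. Hence $\|f(x_t)-\max(v_t,0)\|=o(1)$, uniformly in $t$ and $Y$. These errors change the expected log likelihood by $o(1)\sum_t(1+|y_t|)$.

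Apart from these errors, each $y_t\in[3,4]$ gains at least $(9-1)/2=4$ in expected log likelihood over the zero function. By (1), it costs $\kappa(y_t)<2.1$. With probability tending to one, there are at least $n/1000$ such observations, and $|Y|^2\le2n$.

The remaining variables cost at most $\lceil n/m\rceil(r+2)\,C\log\log n$, which is below $n/2000$ if $A_0$ is large. Writing $p_0$ for the density of $\mathcal N(0,I_n)$, we conclude that with probability tending to one,

$$\mathcal L(\hat q)\ge\mathcal L(q)-1\ge\log p_0(Y)+n/1000 .$$

For any proper prior, $\mathbb E[Z_{P_n}(Y)/p_0(Y)]=1$. Markov's inequality gives $\log Z_{P_n}(Y)\le\log p_0(Y)+n/2000$ with probability tending to one, which proves the first claim. The second follows from

$$\frac n{1000}\le\mathcal L(\hat q)-\log p_0(Y)\le\mathbb E_{\hat q}\sum_ty_tf(x_t)\le\sqrt{2n}\,\Big(\sum_t\mathbb E_{\hat q}f(x_t)^2\Big)^{1/2}.\qquad\square$$
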